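\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\sA}{{\mathcal A}}
\newcommand{\sB}{{\mathcal B}}
\newcommand{\sC}{{\mathcal C}}
\newcommand{\sD}{{\mathcal D}}
\newcommand{\sG}{{\mathcal G}}
\newcommand{\sL}{{\mathcal L}}
\newcommand{\sR}{{\mathcal R}}
\newcommand{\sT}{{\mathcal T}}
\newcommand{\Of}{\Omega_{\rm f}}
\newcommand{\Os}{\Omega_{\rm s}}
\newcommand{\tg}{{\rm tan}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sh}{sh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

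\numberwithin{equation}{section}

\begin{document}

\centerline{{\Large \bf Shear waves and boundedness of the optimal feedback}}
\vspace{2mm}
\centerline{{\Large \bf for a fluid-solid interaction model}}
\vspace{8mm}

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small {\bf Abstract:}
An elastic body immersed in a viscous incompressible fluid is controlled by a force on
the interface. The model couples the linearized Navier-Stokes equations with the Lam\'e
system across a smooth stationary interface, and the cost is a quadratic integral over a
finite time interval. For every bounded observation we compute the Riccati gain operator
up to an operator bounded on the energy space.
For the energy functional, the gain is bounded if and only if all admissible forces are
normal to the interface. In that case a singular estimate holds in the full energy norm.
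Otherwise the gain is not closable, it diverges on frequencies up to $N$ like an explicit
multiple of $\sqrt{\log N}$, and the optimal control for a generic finite energy datum is
unbounded on every time interval.
If all forces are admissible and the energy of the solid is observed only at distance $d$
from the interface, with $d$ less than the interior rolling radius, then the gain is
bounded exactly when the remaining time does not exceed the shear wave travel time
$d/\sqrt\mu$.
}

\section{Introduction}
The solution of a linear-quadratic problem for a system $y'=\sA y+\sB g$ is a feedback law
$g=-\sB^*P(t)y$, where $P(t)$ is the Riccati operator. When the control acts on a
boundary, the main question about this law is whether the {\em gain} $\sB^*P(t)$ is
bounded on the state space. If it is, the optimal force is bounded in time and depends
continuously on the measured state. For integral costs this is the rule in parabolic
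problems, whereas in hyperbolic problems even the definition of the gain is delicate
\cite{weiss-zwart}. For composite systems, boundedness follows from a {\em singular
estimate} $\|e^{\sA t}\sB\|\le Ct^{-\gamma}$ with $\gamma<1$. This mechanism was found by
Avalos and Lasiecka \cite{avalos-las}; see also \cite{las-cbms}.

We study this question for a viscous incompressible fluid surrounding an elastic solid,
with a force acting on the interface. Well-posedness in the energy space is due to Barbu,
Gruji\'c, Lasiecka and Tuffaha \cite{bglt}. Lasiecka and Tuffaha \cite{las-tuff} proved a
singular estimate in a norm weaker than the energy norm. They deduced that the gain is
bounded when the solid is penalized below the energy level, and left open the case of the
physical energy. Bucci and Lasiecka \cite{bl1,bl2} obtained the feedback synthesis in that
case, by proving trace estimates which place the model in the class of Acquistapace, Bucci
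and Lasiecka \cite{abl}. Their gain is bounded on the domain of a fractional power of the
generator. Later work concerns uniqueness for the Riccati equation \cite{acq-bucci} and a
variant of the model with boundary damping \cite{bucci}.

It is asserted in \cite[Remark~2.8]{bl1} and in the introduction of \cite{bl2},
respectively, that at the energy level the gain is unbounded and the singular estimate
fails. The theorems of those papers give upper bounds only, and we know of no earlier
proof of either assertion. We prove both, and we show that the answer depends on the
direction of the force and on the position of the observed region.
\begin{itemize}
\item
For every bounded observation, the gain is a bounded operator plus an explicit term which
involves only the {\em clamped} solid (Theorem~\ref{t:structure}).
\item
For the energy functional, the gain is bounded if and only if every admissible force is
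normal to the interface, that is, a pressure. The same condition characterizes the
singular estimate in the energy norm. Any tangential component produces a divergence,
whose rate and constant we compute (Theorem~\ref{t:main}).
\item
Suppose that all forces are admissible and that the energy of the solid is observed only
in a region at distance $d$ from the interface. The gain is unbounded if the remaining
time exceeds $d/\sqrt\mu$. It is bounded otherwise, provided $d$ is less than the interior
rolling radius of the solid (Theorem~\ref{t:threshold}). The threshold is thus set by the
shear speed $\sqrt\mu$, and not by the larger speed of propagation $\sqrt{\lambda+2\mu}$.
\end{itemize}

The mechanism is as follows. A tangential impulse creates a viscous boundary layer in
which the interface moves with velocity proportional to $t^{-1/2}$. This sends a shear
front into the solid along the normals, and the energy of the front diverges
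logarithmically. A normal impulse is spread through the fluid by incompressibility and
creates no such front. For a local observation, the gain becomes unbounded once the cost
sees the front.

The tools are classical: hidden regularity and the Rellich identity \cite{llt,lions}, the
Stokes boundary layer, and geometrical optics for shear waves \cite{karal-keller}.
Combining hyperbolic trace regularity with parabolic smoothing is the method of
\cite{bglt,las-tuff,bl1,bl2}. That high frequency waves are almost totally reflected at a
parabolic-hyperbolic interface was used by Zhang and Zuazua \cite{zhang-zuazua} for the
heat-wave system. Since the divergence is only logarithmic, we need versions of these
ideas with no loss of derivatives, uniformly for forces in $L_2$.

\smallskip
Section~\ref{s:setting} contains the model, the statements, and preliminary facts on the
elastic component. The theorems are proved in Section~\ref{s:proof}.
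Section~\ref{s:application} draws consequences for the optimal controls.

\section{The mathematical model, statement of the main results}
\label{s:setting}

\subsection{The PDE problem}
Let $\Os\Subset\Omega\subset\mathbb R^3$ be bounded smooth domains, with
$\Of=\Omega\setminus\overline{\Os}$ connected. The solid occupies $\Os$ and the fluid
occupies $\Of$. The interface is $\Gamma=\partial\Os$, and $\nu$ is its unit normal
pointing into the solid. Put
\[
\epsilon(w)=\tfrac12(\nabla w+\nabla w^T),\quad
\sigma(w)=\lambda(\dive w)I+2\mu\,\epsilon(w),\quad
\sL u=(v\cdot\nabla)u+(u\cdot\nabla)v,
\]
where $\lambda,\mu>0$ and $v$ is a given smooth, time-independent, divergence free field.
We write $c=\sqrt\mu$. As in \cite{bl2}, the fluid velocity $u$, the pressure $p$ and the
displacement $w$ satisfy
\begin{equation}\label{e:pde}
\begin{cases}
u_t-\dive\epsilon(u)+\sL u+\nabla p=0,\quad \dive u=0 &\text{in }\Of\times(0,T),\\
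w_{tt}-\dive\sigma(w)=0 &\text{in }\Os\times(0,T),\\
u=0 &\text{on }\partial\Omega\times(0,T),\\
w_t=u,\quad \sigma(w)\nu=\epsilon(u)\nu-p\nu-g &\text{on }\Gamma\times(0,T).
\end{cases}
\end{equation}

\subsection{Functional setting, the gain operator}
All spaces are complex, and we omit the exponent $3$ for spaces of vector fields. The
$L_2$ product and norm on $\Of$ or $\Os$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Those of
$U=L_2(\Gamma)$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Let
$\Theta=(I-\Delta_\Gamma)^{1/2}$ act on Cartesian components, so that $|g|_r=|\Theta^rg|$
is a norm on $H^r(\Gamma)$. We set $g_\tg=g-(g\cdot\nu)\nu$ and
$a(w,\psi)=(\sigma(w),\epsilon(\psi))$. Define
\begin{gather*}
H=\{u\in L_2(\Of):\ \dive u=0,\ u\text{ has zero normal trace on }\partial\Omega\},\\
V=\{u\in H^1(\Of):\ \dive u=0,\ u|_{\partial\Omega}=0\}.
\end{gather*}
The energy space is $Y=H\times H^1(\Os)\times L_2(\Os)$, with
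\[
\|(u,w,z)\|_Y^2=\|u\|^2+a(w,w)+\|w\|^2+\|z\|^2 .
\]

We take the following facts from \cite{bglt,las-tuff,bl2}. In the variable $y=(u,w,w_t)$,
system \eqref{e:pde} reads $y'=\sA y+\sB g$. Here $\sA$ generates a $C_0$-semigroup on
$Y$, the operator $\sB$ is bounded from $U$ to $[\sD(\sA^*)]'$, and controls in
$L_2(0,T;U)$ produce states in $C([0,T];Y)$. For $\re s$ large and $y_0=(u_0,w_0,z_0)$,
the vector $(u,w,z)=(s-\sA)^{-1}(y_0+\sB g)$ is the weak solution of the transformed
problem. That is, $u\in V$, $z=sw-w_0$, $z=u$ on $\Gamma$, and
\begin{multline}\label{e:resolvent}
s(u,\phi)+(\epsilon(u),\epsilon(\phi))+(\sL u,\phi)+s(z,\psi)+a(w,\psi)\\
=(u_0,\phi)+(z_0,\psi)+\langle g,\phi\rangle
\end{multline}
for all $\phi\in V$ and $\psi\in H^1(\Os)$ which agree on $\Gamma$.

The {\em admissible forces} form a closed subspace $U_0\subset U$, with orthogonal
projection $\pi_0$. The case $U_0=U$ is that of \cite{las-tuff,bl1,bl2}. Let $\sR$ be a
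bounded operator from $Y$ to a Hilbert space $Z$. Given $t<T$ and $y(t)=y_0$, we minimize
\begin{equation}\label{e:cost}
J(g)=\int_t^T\big(\|\sR y(r)\|_Z^2+|g(r)|^2\big)\,dr,\qquad g\in L_2(t,T;U_0).
\end{equation}
The minimum is attained at a unique pair $(\hat g,\hat y)$ and equals $(P(t)y_0,y_0)_Y$,
where $P(t)y_0=\int_t^Te^{\sA^*(r-t)}\sR^*\sR\hat y(r)\,dr$. The gain is
\begin{equation}\label{e:gain}
K(t)y_0=\lim_{r\downarrow0}\pi_0\sB^*e^{\sA^*r}P(t)y_0 .
\end{equation}
Theorem~\ref{t:structure} shows that on a dense subspace this limit exists and equals
$-\hat g(t)$. By the {\em energy functional} we mean \eqref{e:cost} with either
\[
\|\sR y\|_Z^2=\|u\|^2+a(w,w)+\|z\|^2\qquad\text{or}\qquad \sR=I .
\]

The clamped solid has state space $E=H^1_0(\Os)\times L_2(\Os)$, with
$\|(w,z)\|_E^2=a(w,w)+\|z\|^2$. We regard $E$ as a subspace of $Y$ through
$\iota(w,z)=(0,w,z)$. The operator
\[
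A_0(w,z)=(z,\dive\sigma(w)),\qquad \sD(A_0)=(H^2\cap H^1_0)\times H^1_0,
\]
is skew-adjoint with compact resolvent, and it generates a unitary group $S(t)$. Let
$E_\delta=\sD(|A_0|^\delta)$, with dual $E_{-\delta}$. Let $\mathbf 1_I$ be the spectral
projection of $-iA_0$ on an interval $I$, and let $\Pi_N=\mathbf 1_{[-N,N]}$. The traction
\[
\sC(w,z)=-\sigma(w)\nu|_\Gamma
\]
is bounded from $E_1$ to $U$. For $f\in H^{1/2}(\Gamma)$, let $Df\in H^1(\Os)$ solve
$\dive\sigma(Df)=0$ with trace $f$. Then
\[
\Pi(u,w,z)=\big(w-D(w|_\Gamma),\,z\big)
\]
is a bounded projection of $Y$ onto $E$, which we also write as $\Pi(w,z)$. The domain of
the gain will be
\[
Y_+=\{y_0\in Y:\ \Pi y_0\in E_\delta\text{ for some }\delta>0\}.
\]
Finally, for $g\in U$ and $\xi\in E_1$ define
\begin{gather}
k(t)g=\sqrt{\frac2{\pi t}}\;e^{-t\Theta^2}g_\tg,\qquad
M\xi=\int_0^\infty k(t)^*\sC S(t)\xi\,dt,\label{e:M}\\
Q(\theta)=\int_0^\theta S(-t)R_0S(t)\,dt,\qquad R_0=\iota^*\sR^*\sR\iota .\label{e:Q}
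\end{gather}
Thus $Q(\theta)$ is the observation Gramian of the clamped solid. The operator $M$ takes
tangential values and does not depend on $\Omega$, $v$ or $\sR$.

\subsection{New results: when is the gain bounded?}

\begin{theorem}[Structure of the gain]\label{t:structure}
Let $\sR$ be any bounded observation and $U_0$ any closed subspace of $U$. For
$y_0\in Y_+$ and $0\le t<T$, the optimal control with $y(t)=y_0$ is continuous, the limit
\eqref{e:gain} exists and equals $-\hat g(t)$, and
\begin{equation}\label{e:structure}
\big|K(t)y_0-\pi_0M\,Q(T-t)\,\Pi y_0\big|\le C\|y_0\|_Y ,
\end{equation}
with $C$ independent of $t$ and $y_0$. Moreover, $\sD(\sA)$ is contained in $Y_+$ and is
dense in it for the graph norm of $K(t)$.
\end{theorem}

We shall see that, for small $\delta>0$, $M$ extends to $E_\delta$ and $Q(\theta)$
preserves $E_\delta$, so \eqref{e:structure} makes sense. We call $K(t)$ {\em bounded} if
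it is bounded for the norm of $Y$. By the last assertion, it makes no difference whether
this is tested on $Y_+$ or on $\sD(\sA)$.

\begin{theorem}[Main result: pressure versus shear]\label{t:main}
For a closed subspace $U_0\subset U$ the following are equivalent.
\begin{enumerate}
\item[(a)] Every $g\in U_0$ is normal to $\Gamma$.
\item[(b)] $\|e^{\sA t}\sB g\|_Y\le C\,t^{-1/4}|g|$ for all $g\in U_0$ and $0<t\le T$.
\item[(c)] For every $g\in U_0$ there is $t>0$ such that $e^{\sA t}\sB g\in Y$.
\item[(d)] For every bounded $\sR$, the gain $K(t)$ is bounded, uniformly in $t\in[0,T)$.
\item[(e)] For the energy functional, $K(t)$ is closable for some $t\in[0,T)$.
\end{enumerate}
Furthermore, for the energy functional, any $U_0$, any $g\in U_0$ and any $t\in[0,T)$,
\begin{equation}\label{e:rate}
\lim_{N\to\infty}\frac1{\sqrt{\log N}}\,
\sup_{\xi\in\Pi_NE,\ \|\xi\|_E\le1}|\langle K(t)\xi,g\rangle|
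=\frac{2\mu^{1/4}}{\sqrt\pi}\,(T-t)\,|g_\tg| .
\end{equation}
\end{theorem}

For local observations we use normal coordinates $X(x',\rho)=x'+\rho\nu(x')$ in the solid.
The cut distance
\[
\ell(x')=\sup\{\rho>0:\ \dist(X(x',\rho),\Gamma)=\rho\}
\]
is positive and continuous on $\Gamma$. The map $X$ is a diffeomorphism of
$\{0\le\rho<\ell(x')\}$ onto $\overline{\Os}$ minus a compact null set, the cut locus; see
\cite{li-nirenberg}. The number $\ell_0=\min\ell$ is the interior rolling radius. We
extend $\nu$ by $\nu=\nabla\rho$ and write $dx=j\,dx'd\rho$. Then $j=1$ on $\Gamma$ and
$\partial_\rho j=j\Delta\rho$.

Let $\sG(w,z)=(\nabla w,z)$. For a vector $e\perp\nu(x)$ put
\[
\sh(e)=(-c^{-1}e\otimes\nu,\ e).
\]
This is the value of $(\nabla w,w_t)$ in a plane shear wave with velocity field $e$
travelling in the direction $\nu$.

\begin{theorem}[The shear wave threshold]\label{t:threshold}
Let $U_0=U$. Let $\sR$ be bounded and satisfy $\|\sR\xi\|_Z=\|\beta\,\sG\xi\|$ for
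$\xi\in E$, where $\beta$ is a bounded measurable matrix function on $\Os$. Let
$d_\beta\in[0,\infty]$ be the essential infimum of $\dist(\cdot,\Gamma)$ on the set
\[
O_\beta=\{x\in\Os:\ \beta(x)\sh(e)\ne0\text{ for some }e\perp\nu(x)\}.
\]
\begin{enumerate}
\item If $c(T-t)>d_\beta$, then $K(t)$ is unbounded.
\item If $c\theta_0\le d_\beta$ and $c\theta_0<\ell_0$, then $K(t)$ is bounded, uniformly
for $T-t\le\theta_0$.
\end{enumerate}
In particular, if $d_\beta<\ell_0$, then $K(t)$ is bounded if and only if
$T-t\le d_\beta/\sqrt\mu$.
\end{theorem}

\begin{remark}
If the energy of the solid is observed in a nonempty open set $O$, with any bounded
penalization of the fluid added, then $d_\beta=\dist(O,\Gamma)$. When the solid is a ball,
$d_\beta<\ell_0$ holds for every such $O$. For the dilatation cost $\|\dive w\|^2$ one has
$d_\beta=\infty$, so the gain is bounded when $c(T-t)<\ell_0$, although this observation
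is not smoothing. The theorem does not decide the range $\ell_0\le c(T-t)\le d_\beta$,
where focusing and reflection of the front may intervene.
\end{remark}

\subsection{Boundary traces for the elastic component}
Fix $\omega\ge1$, larger than the growth bound of $e^{\sA t}$ and so large that
$\omega\|\phi\|^2+\|\epsilon(\phi)\|^2+\re(\sL\phi,\phi)$ is coercive on $V$. Unless
otherwise stated,
\[
s=\omega+i\tau,\qquad\tau\in\mathbb R .
\]
Constants in $\lesssim$ are independent of $\tau$ and of the data. The Laplace transform
of $h$ is denoted by $\tilde h$. We use Plancherel's theorem on the line $\re s=\omega$.
We also use that a function which is holomorphic and $O(|s|^me^{-t_0\re s})$ in
$\re s\ge\omega$ is the transform of a distribution supported in $t\ge t_0$.

The hidden regularity theorem for the clamped Lam\'e system (\cite[Chapter~IV]{lions}; see
\cite{llt} for the wave equation) states that
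$\int_0^1|\sC S(t)\xi|^2dt\lesssim\|\xi\|_E^2$. By duality, for intervals $I$ of length at
most one,
\begin{equation}\label{e:hidden}
\Big\|\int_IS(-t)\sC^*f(t)\,dt\Big\|_E\lesssim\|f\|_{L_2(I;U)} .
\end{equation}
Summing these two estimates over unit intervals with the weight $e^{-\omega t}$ gives
\begin{equation}\label{e:hidden-res}
\begin{gathered}
\|\sC(s-A_0)^{-1}\|_{E\to U}+\|(s-A_0)^{-1}\sC^*\|_{U\to E}\lesssim1,\\
\int_{\mathbb R}|\sC(s-A_0)^{-1}\xi|^2d\tau\lesssim\|\xi\|_E^2 .
\end{gathered}
\end{equation}
For $f\in H^{1/2}(\Gamma)$, let $w$ solve $s^2w=\dive\sigma(w)$ with trace $f$. The
Dirichlet-to-Neumann map $\Lambda(s)$ is defined by
\[
\langle\Lambda(s)f,\psi\rangle=s^2(w,\psi)+a(w,\psi),\qquad\psi\in H^1(\Os).
\]

\begin{lemma}\label{l:elastic}
$(i)$ If $w,z\in H^1(\Os)$, $sw-z=w_0$ and $sz-\dive\sigma(w)=z_0\in L_2(\Os)$, then
\[
\Pi(w,z)=(s-A_0)^{-1}\big(\Pi(w_0,z_0)+\sC^*(z|_\Gamma)\big).
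\]
$(ii)$ For $f,f'\in H^{1/2}(\Gamma)$,
\[
|\langle\Lambda(s)f,f'\rangle|\lesssim
\big(|s|^{1/2}|f|+|f|_{1/2}\big)\big(|s|^{1/2}|f'|+|f'|_{1/2}\big).
\]
$(iii)$ For $N\ge2$ one has $\|M(\Pi_{2N}-\Pi_N)\|\lesssim1$ and
$\|M\Pi_N\|\lesssim\sqrt{\log N}$. Hence $M:E_\delta\to U$ and $M^*:U\to E_{-\delta}$ are
bounded for every $\delta>0$.
\end{lemma}

\begin{proof}
$(i)$ Let $\xi=(\psi_1,\psi_2)\in E_1$. Since $a(Df,\cdot)$ vanishes on $H^1_0$, Green's
formula gives
\begin{align*}
(\Pi(w,z),(\bar s+A_0)\xi)_E
&=s\,a(w,\psi_1)+s(z,\psi_2)+a(w,\psi_2)+(z,\dive\sigma(\psi_1))\\
&=a(w_0,\psi_1)+(z_0,\psi_2)+\langle z,\sC\xi\rangle .
\end{align*}

$(ii)$ Let $f$ be smooth and put $\mathcal E=|s|^2\|w\|^2+a(w,w)$. By Korn's inequality,
$\mathcal E$ controls $\|w\|_{H^1}^2$. The definition of $\Lambda(s)$ gives
\[
\omega\,\mathcal E=\re\big(\bar s\langle\Lambda(s)f,f\rangle\big)
\le|s|\,|f|\,|\Lambda(s)f| .
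\]
Let $\mathbf m$ be a smooth real field equal to $-\nu$ on $\Gamma$. For a matrix $N$ let
$W(N)=\lambda|{\rm tr}\,N|^2+2\mu|{\rm sym}\,N|^2$. On $\Gamma$ we have
$\nabla w=\partial_\nu w\otimes\nu+\nabla_\Gamma f$, and integration by parts gives the
Rellich identity
\[
2\re(\dive\sigma(w),(\mathbf m\cdot\nabla)w)
=\int_\Gamma\big(W(\partial_\nu w\otimes\nu)-W(\nabla_\Gamma f)\big)+O(\|\nabla w\|^2).
\]
The left side equals
\[
\re(s^2)\Big(|f|^2-\int_{\Os}|w|^2\dive\mathbf m\Big)
-4\omega\tau\im(w,(\mathbf m\cdot\nabla)w)=O(|s|^2|f|^2+\mathcal E).
\]
Since $W(e\otimes\nu)\ge\mu|e|^2$, we get
$|\Lambda(s)f|^2\lesssim|f|_1^2+|s|^2|f|^2+\mathcal E$. With the bound on $\mathcal E$,
this yields $|\Lambda(s)f|\lesssim|(\Theta+|s|)f|$. The same holds for
$\Lambda(s)^*=\Lambda(\bar s)$. By duality and interpolation,
$(\Theta+|s|)^{-1/2}\Lambda(s)(\Theta+|s|)^{-1/2}$ is uniformly bounded on $U$, which is
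$(ii)$.

$(iii)$ The transform of $k$ is
\begin{equation}\label{e:ktilde}
\tilde k(s)g=\sqrt2\,(s+\Theta^2)^{-1/2}g_\tg ,
\end{equation}
and this formula is valid for $\re s\ge0$. If $A_0\xi=i\tau\xi$, then
$M\xi=m(\tau)\sC\xi$ with $m(\tau)=\tilde k(i\tau)^*$. Both $m$ and $m'$ are
$O((1+|\tau|)^{-1/2})$. For $I$ of length at most one and $\im s\in I$, writing
$\sC\mathbf 1_I=\sC(s-A_0)^{-1}(s-A_0)\mathbf 1_I$ shows that
$\|\sC\mathbf 1_I\|\lesssim1$. For $I=[l,l+1)$ we have
\[
M\mathbf 1_I=m(l)\,\sC\mathbf 1_I+\int_Im'(\tau)\,\sC\mathbf 1_{[\tau,l+1)}\,d\tau,
\]
so $\|M\mathbf 1_I\|\lesssim(1+|l|)^{-1/2}$. Now sum over integers $l$, using
orthogonality and the Cauchy-Schwarz inequality.
\end{proof}

\section{Proof of the main results}
\label{s:proof}
We first find the velocity of the interface produced by an impulse, up to a square
integrable error. This gives Theorem~\ref{t:structure}. We then follow the resulting wave
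into the solid.

\subsection{The response of the interface}
On $H^1(\Of)$ we use the $s$-dependent norm
$\tn\phi^2=|s|\,\|\phi\|^2+\|\phi\|_{H^1}^2$. The trace theorem and the inequality
$|\phi|^2\lesssim\|\phi\|\,\|\phi\|_{H^1}$ give
\begin{equation}\label{e:trace}
\|\phi\|\le|s|^{-1/2}\tn\phi,\qquad|\phi|\lesssim|s|^{-1/4}\tn\phi,\qquad
|\phi|_{1/2}\lesssim\tn\phi .
\end{equation}
On $V\times V$ define
\begin{gather*}
b^0(u,\phi)=s(u,\phi)+(\epsilon(u),\epsilon(\phi)),\\
b(u,\phi)=b^0(u,\phi)+(\sL u,\phi)+s^{-1}\langle\Lambda(s)u,\phi\rangle .
\end{gather*}
By Lemma~\ref{l:elastic}$(ii)$ and \eqref{e:trace}, the solid and the convection are lower
order terms:
\begin{equation}\label{e:perturb}
|(b-b^0)(u,\phi)|\lesssim|s|^{-1/2}\,\tn u\,\tn\phi .
\end{equation}
Moreover,
\begin{equation}\label{e:coercive}
|b^0(u,u)|\gtrsim\tn u^2,\qquad|b(u,u)|\gtrsim\tn u^2 .
\end{equation}
The first inequality follows from $\re s>0$ and Korn's inequality. For large $|\tau|$ the
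second follows from \eqref{e:perturb}. For bounded $\tau$ it follows from the choice of
$\omega$, because $\re(s^{-1}\langle\Lambda(s)u,u\rangle)\ge0$.

Let $(u,w,z)=(s-\sA)^{-1}(y_0+\sB g)$ and $\xi=(s-A_0)^{-1}\Pi y_0$. The pair
$(w,z)-\xi-(s^{-1}D(w_0|_\Gamma),0)$ has the form $(z'/s,z')$, where
$s^2z'=\dive\sigma(z')$ and $z'=u$ on $\Gamma$. So \eqref{e:resolvent} becomes
\begin{equation}\label{e:reduced}
b(u,\phi)=\langle g,\phi\rangle+(u_0,\phi)-\langle\sC\xi,\phi\rangle
-s^{-1}a\big(D(w_0|_\Gamma),D(\phi|_\Gamma)\big),\qquad\phi\in V .
\end{equation}
With $f=u|_\Gamma$, Lemma~\ref{l:elastic}$(i)$ gives
\begin{equation}\label{e:state}
(u,w,z)=\xi+(s-A_0)^{-1}\sC^*f+\big(u,\ s^{-1}D(w_0|_\Gamma+f),\ 0\big).
\end{equation}
When $y_0=0$ we write $f=F(s)g$. In that case \eqref{e:trace} and \eqref{e:coercive} yield
\begin{equation}\label{e:F}
\tn u\lesssim|s|^{-1/4}|g|,\qquad|F(s)g|\lesssim|s|^{-1/2}|g|,\qquad
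|F(s)g|\lesssim|s|^{-1/4}|g|_{-1/2}.
\end{equation}

The bound $|s|^{-1/2}$ just fails to be square integrable. To identify the part of $F$
responsible for this, call a family of linear maps $N(s)$ from $U$ to a Hilbert space
{\em negligible} if
\[
\|N(s)g\|\lesssim|s|^{-3/4}|g|_{1/2}\qquad\text{and}\qquad
\|N(s)g\|\lesssim|s|^{-1/4}|g|_{-1/2}.
\]
Every negligible family satisfies
\begin{equation}\label{e:square}
\int_{\mathbb R}\|N(s)g\|^2d\tau\lesssim|g|^2 .
\end{equation}
Indeed, let $g_n$ be the coefficients of $g$ in an orthonormal eigenbasis of $\Theta$,
with eigenvalues $\vartheta_n$. Use the first bound on the part of $g$ with
$\vartheta_n^2\le|s|$ and the second bound on the rest. The integral is then at most a
constant times
\[
\sum_n|g_n|^2\Big(\vartheta_n\int_{|s|\ge\vartheta_n^2}|s|^{-3/2}d\tau
+\vartheta_n^{-1}\int_{|s|<\vartheta_n^2}|s|^{-1/2}d\tau\Big)\lesssim|g|^2 .
\]

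\begin{lemma}\label{l:layer}
The family $F(s)-\tilde k(s)$ is negligible.
\end{lemma}

\begin{proof}
Since $|s+\vartheta^2|$ is comparable to $|s|+\vartheta^2$, formula \eqref{e:ktilde} gives
\begin{equation}\label{e:k-bounds}
|\tilde k(s)g|\lesssim|s|^{-1/4}|g|_{-1/2},\qquad
\big|\tilde k(s)g-\sqrt{2/s}\,g_\tg\big|\lesssim|s|^{-3/4}|g|_{1/2}.
\end{equation}
In view of \eqref{e:F}, it suffices to prove
\begin{equation}\label{e:goal}
\big|F(s)g-\sqrt{2/s}\,g_\tg\big|\lesssim|s|^{-3/4}|g|_{1/2}.
\end{equation}
We treat the normal and tangential parts of $g$ separately.

\smallskip\noindent
1. {\em Normal forces.} Let $g=\varphi\nu$, and extend $\varphi$ to $\Of$ with
$\|\varphi\|_{H^1}\lesssim|g|_{1/2}$. For $\phi\in V$, incompressibility gives
$\langle g,\phi\rangle=(\nabla\varphi,\phi)$. Hence $\tn u\lesssim|s|^{-1/2}|g|_{1/2}$, and
\eqref{e:goal} follows from \eqref{e:trace}.

\smallskip\noindent
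2. {\em Smooth tangential forces.} Let $g\in H^2(\Gamma)$ be tangential. In the fluid near
$\Gamma$, let $r=\dist(\cdot,\Gamma)$, and extend $g$ and $\nu=-\nabla r$ as constants
along the normals. Let $\chi(r)$ be a cutoff with small support, equal to $1$ near $r=0$.
Put $\kappa=\sqrt{2s}$, so that $\re\kappa\ge|\kappa|/\sqrt2$. Define
\[
u^a=\frac2{\kappa^2}\curl\big(\chi e^{-\kappa r}g\times\nu\big)=u^0+u^1\in V,
\]
where
\[
u^0=\frac2\kappa\,\chi e^{-\kappa r}g,\qquad
u^1=\frac2{\kappa^2}\,e^{-\kappa r}\curl(\chi\,g\times\nu).
\]
Set $\varepsilon=|\kappa|^{-3/2}|g|_1+|\kappa|^{-5/2}|g|_2$. The exponential contributes a
factor $|\kappa|^{-1/2}$ to each $L_2$ norm. Therefore
\[
\tn{u^1}\lesssim\varepsilon,\qquad|s|^{-1/2}\tn{u^a}\lesssim\varepsilon .
\]
Let $\Sigma=\chi e^{-\kappa r}(g\otimes\nu+\nu\otimes g)$. Since $g\cdot\nu=0$ and
$su^0=\kappa\chi e^{-\kappa r}g$, we have
\[
\|\epsilon(u^0)-\Sigma\|\lesssim\varepsilon,\qquad
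\|su^0-\dive\Sigma\|\lesssim|\kappa|^{-1/2}|g|_1,\qquad\Sigma\nu=g\ \text{ on }\Gamma .
\]
Green's formula for $\Sigma$ and \eqref{e:perturb} now give
$|b(u^a,\phi)-\langle g,\phi\rangle|\lesssim\varepsilon\tn\phi$ for $\phi\in V$. By
\eqref{e:coercive}, $\tn{u-u^a}\lesssim\varepsilon$, and so
$\tn{u-u^0}\lesssim\varepsilon$. Taking traces, and noting that $2/\kappa=\sqrt{2/s}$, we
obtain
\begin{equation}\label{e:smooth}
\big|F(s)g-\sqrt{2/s}\,g\big|\lesssim|s|^{-1}|g|_1+|s|^{-3/2}|g|_2 .
\end{equation}

\smallskip\noindent
3. {\em General forces.} Write $g=g'+g''$, where $g'$ is the spectral part of $g$ with
$\Theta^2\le|s|$. Then $|g'|_l\le|s|^{l/2-1/4}|g|_{1/2}$ for $l=1,2$. Step~1 for the normal
part of $g'$ and \eqref{e:smooth} for its tangential part bound the error for $g'$ by the
right side of \eqref{e:goal}. For $g''$, use $|g''|\le|s|^{-1/4}|g|_{1/2}$ and the second
estimate in \eqref{e:F}.
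\end{proof}

The function $e^{\sA t}\sB g=(\omega-\partial_t)e^{\sA t}(\omega-\sA)^{-1}\sB g$ is a
$Y$-valued distribution on $(0,\infty)$. In the same way, $S(t)M^*g$ is an $E$-valued
distribution.

\begin{proposition}\label{p:dynamics}
For every $T>0$ the following hold.
\begin{enumerate}
\item[$(i)$] $\|(s-\sA)^{-1}\sB\|_{U\to Y}\lesssim|s|^{-1/2}$.
\item[$(ii)$] $\|e^{\sA\cdot}y_0-S(\cdot)\Pi y_0\|_{H^{1/8}(0,T;Y)}\lesssim\|y_0\|_Y$ for
$y_0\in Y$.
\item[$(iii)$] For $g\in U$ one has $e^{\sA t}\sB g=S(t)M^*g+r_g(t)$ on $(0,\infty)$, where
$r_g\in C((0,\infty);Y)$ and $\|r_g(t)\|_Y\lesssim t^{-1/4}|g|$ for $0<t\le T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assertion $(i)$ follows from \eqref{e:state}, \eqref{e:F}, \eqref{e:trace} and
\eqref{e:hidden-res}.

For $(ii)$ take $g=0$ in \eqref{e:reduced}. Then
$\tn u\lesssim|s|^{-1/2}\|y_0\|_Y+|s|^{-1/4}|\sC\xi|$, and \eqref{e:state} gives
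\[
\|(s-\sA)^{-1}y_0-\xi\|_Y\lesssim|s|^{-1/4}\tn u+|s|^{-1}\|y_0\|_Y
\lesssim|s|^{-3/4}\|y_0\|_Y+|s|^{-1/2}|\sC\xi| .
\]
By \eqref{e:hidden-res}, the right side multiplied by $|s|^{1/8}$ has $L_2(d\tau)$ norm
$\lesssim\|y_0\|_Y$.

For $(iii)$ take $y_0=0$. Let $u^\sharp\in V$ solve
$b^0(u^\sharp,\phi)=\langle g,\phi\rangle$. By \eqref{e:state}, the transform of $r_g$ is
\begin{multline*}
(u^\sharp,0,0)+\big(u-u^\sharp,\ s^{-1}DF(s)g,\ 0\big)\\
+(s-A_0)^{-1}\sC^*(F(s)-\tilde k(s))g+(s-A_0)^{-1}(\sC^*\tilde k(s)-M^*)g .
\end{multline*}
We examine the four terms in turn.

Let $A_{\rm f}$ be the positive self-adjoint operator in $H$ defined by the form
$(\epsilon(u),\epsilon(\phi))$ on $V$, and let $\gamma$ be the trace on $\Gamma$. The first
term is the transform of $e^{-tA_{\rm f}}\gamma^*g$. This has norm $\lesssim t^{-1/4}|g|$
by duality, since
\[
|\gamma e^{-tA_{\rm f}}u_0|^2\lesssim\|e^{-tA_{\rm f}}u_0\|\,
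\|A_{\rm f}^{1/2}e^{-tA_{\rm f}}u_0\|\lesssim t^{-1/2}\|u_0\|^2 .
\]

By \eqref{e:perturb}, \eqref{e:coercive} and \eqref{e:F},
$\tn{u-u^\sharp}\lesssim|s|^{-3/4}|g|$. So the second term is $O(|s|^{-5/4}|g|)$ in $Y$,
which is integrable in $\tau$. It is the transform of a continuous function which is
$O(|g|)$ on $[0,T]$.

By Lemma~\ref{l:layer} and \eqref{e:square}, $(F-\tilde k)g$ is the transform of a
function $h$ with $\|e^{-\omega t}h\|_{L_2(\mathbb R;U)}\lesssim|g|$. It vanishes for
$t<0$, since $F(s)g=sw|_\Gamma$ is holomorphic and polynomially bounded in
$\re s\ge\omega$. The third term is thus the transform of $\int_0^tS(t-r)\sC^*h(r)\,dr$.
By \eqref{e:hidden}, this is continuous in $E$ and $O(|g|)$ on $[0,T]$.

Finally, $M^*g=\int_0^\infty S(-r)\sC^*k(r)g\,dr$, so the fourth term is the transform of
$-\int_t^\infty S(t-r)\sC^*k(r)g\,dr$, $t>0$. Since $\|k(r)\|\lesssim r^{-1/2}e^{-r}$,
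\eqref{e:hidden} shows that this function is continuous in $E$, and that for all $t>0$
\begin{equation}\label{e:tail}
\Big\|\int_t^\infty S(t-r)\sC^*k(r)g\,dr\Big\|_E\lesssim\big(\log(2+1/t)\big)^{1/2}|g| .
\end{equation}
This proves $(iii)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:structure}}
Throughout, $0<\delta\le1/8$. We use two standard facts about $H^\delta$ functions with
values in a Hilbert space: multiplication by indicator functions of intervals is uniformly
bounded, and $C_c^\infty(I)$ is dense in $H^\delta(I)$. Also, for $h$ supported in
$[0,T]$,
\begin{equation}\label{e:average}
\Big\|\int S(-r)\iota^*h(r)\,dr\Big\|_{E_\delta}\lesssim\|h\|_{H^\delta(\mathbb R;Y)} .
\end{equation}
To see this, insert a fixed smooth cutoff in the integral. The resulting map is bounded
from $L_2$ to $E$ and, by integration by parts, from $H^1$ to $E_1$; now interpolate.
Finally, by the spectral theorem,
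\begin{equation}\label{e:orbit}
\|S(\cdot)\xi\|_{H^\delta(0,T;E)}\ \text{ is equivalent to }\ \|\xi\|_{E_\delta}.
\end{equation}
In particular, $Q(\theta)$ preserves $E_\delta$.

\smallskip\noindent
1. {\em The adjoint input map.} For compactly supported functions on $\mathbb R$ let
\[
(Lg)(t)=\int_{-\infty}^te^{\sA(t-r)}\sB g(r)\,dr,\qquad
(\sT h)(t)=\sB^*\int_t^\infty e^{\sA^*(r-t)}h(r)\,dr .
\]
Up to the weights $e^{\pm\omega t}$, these are the Fourier multipliers with symbol
$(s-\sA)^{-1}\sB$ and its adjoint. By Proposition~\ref{p:dynamics}$(i)$, both gain half a
derivative. Hence $\sT h$ is continuous when $h\in H^\delta$.

Let $0<\theta\le T$ and $h\in C_c^\infty((0,\theta);Y)$. Testing
Proposition~\ref{p:dynamics}$(iii)$ against $h$ gives
\[
\langle(\sT h)(0),g\rangle
=\Big\langle M\int_0^\theta S(-r)\iota^*h(r)\,dr,\,g\Big\rangle
+\int_0^\theta(h(r),r_g(r))_Y\,dr .
\]
Since $t^{-1/4}\in L_2(0,T)$, it follows that
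\begin{equation}\label{e:T}
\Big|(\sT h)(0)-M\int_0^\theta S(-r)\iota^*h(r)\,dr\Big|
\lesssim\|h\|_{L_2(0,\theta;Y)} .
\end{equation}
By density, \eqref{e:average} and Lemma~\ref{l:elastic}$(iii)$, this holds for every
$h\in H^\delta(0,\theta;Y)$, extended by zero.

\smallskip\noindent
2. {\em The optimal control.} Take the initial time to be $0$, and let
$\Pi y_0\in E_\delta$. Comparison with the control $g=0$ gives
$\|\hat g\|_{L_2}\lesssim\|y_0\|_Y$. Since $\hat y=e^{\sA\cdot}y_0+L\hat g$, step~1 and
Proposition~\ref{p:dynamics}$(ii)$ give
\[
\hat y=S(\cdot)\Pi y_0+y_1,\qquad\|y_1\|_{H^{1/8}(0,T;Y)}\lesssim\|y_0\|_Y .
\]
So the function $h$ equal to $\sR^*\sR\hat y$ on $(0,T)$ and to zero elsewhere belongs to
$H^\delta(\mathbb R;Y)$. The optimality condition is $\hat g=-\pi_0\sT h$ on $(0,T)$, and
therefore $\hat g$ is continuous. For $r>0$ we have
$(\sT h)(-r)=\sB^*e^{\sA^*r}P(0)y_0$. Continuity of $\sT h$ at $0$ thus gives
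$K(0)y_0=-\hat g(0)$.

Fix $t\in[0,T)$. The image under $\sT$ of the restriction of $h$ to $(0,t)$ is continuous
and vanishes on $(t,\infty)$, so it vanishes at $t$. We may therefore compute $\hat g(t)$
by applying \eqref{e:T} to $h(t+\cdot)$ on $(0,T-t)$. The contribution of $y_1$ is
$O(\|y_0\|_Y)$, by \eqref{e:average} with exponent $1/8$. We obtain
\begin{equation}\label{e:control}
\big|\hat g(t)+\pi_0M\,Q(T-t)S(t)\Pi y_0\big|\lesssim\|y_0\|_Y,\qquad0\le t<T .
\end{equation}
All constants are uniform over horizons at most $T$. As the problem is autonomous, the
case $t=0$ of \eqref{e:control} gives \eqref{e:structure} for every initial time.

\smallskip\noindent
3. {\em The domain.} By Proposition~\ref{p:dynamics}$(ii)$ and \eqref{e:orbit}, the norm
$\|y_0\|_Y+\|\Pi y_0\|_{E_\delta}$ is equivalent to
$\|y_0\|_Y+\|e^{\sA\cdot}y_0\|_{H^\delta(0,T;Y)}$, for any $T>0$. Hence
$\sD(\sA)\subset Y_+$. If $\Pi y_0\in E_\delta$, the vectors
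$n\int_0^{1/n}e^{\sA r}y_0\,dr\in\sD(\sA)$ converge to $y_0$ in this norm, by continuity of
translations in $H^\delta$. By \eqref{e:structure} they converge in the graph norm of
$K(t)$.
\qed

\subsection{The shear front}
We now compute $S(t)M^*g$ up to an error of finite energy. Geometrical optics requires an
amplitude which is smooth along $\Gamma$, and we also want it to vanish for $t<0$. We
therefore regularize with the holomorphic family $\Phi_s=s^2(s+\Theta^2)^{-2}$. The
spectral theorem gives
\begin{equation}\label{e:Phi}
\begin{aligned}
|\Phi_sg|_l&\lesssim|s|^{l/2+1/4}|g|_{-1/2}&&(l=0,1,2,3),\\
|\Phi_sg|_l&\lesssim|s|^{l/2-1/4}|g|_{1/2}&&(l=1,2,3),\\
|\Phi_sg-g|&\lesssim|s|^{-1/4}|g|_{1/2}.
\end{aligned}
\end{equation}
Moreover, $\Phi_s\to I$ strongly on $U$ as $|\tau|\to\infty$.

Fix $\zeta\in C^\infty(\Gamma)$ and $\theta>0$ such that $c\theta<\ell$ on
${\rm supp}\,\zeta$. For $g\in U$, let $\alpha$ be the tangential $U$-valued distribution,
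supported in $t\ge0$, with transform
\[
\tilde\alpha(s)=\sqrt{2/s}\;\zeta\,(\Phi_sg)_\tg .
\]
Define the {\em front}, an $L_2(\Os)$-valued distribution in $t$, by
\[
W_g(t,X(x',\rho))=j^{-1/2}\sh\big(\alpha(t-\rho/c,x')\big)
\quad\text{for }x'\in{\rm supp}\,\zeta,\ 0<\rho<c\theta,
\]
and $W_g=0$ elsewhere in $\Os$.

\begin{proposition}\label{p:front}
On the time interval $(0,\theta)$ one has
\[
\sG S(t)M^*(\zeta g)=W_g(t)+e_g(t),\qquad
\|e_g\|_{L_2((0,\theta)\times\Os)}\lesssim|g| .
\]
\end{proposition}

\begin{proof}
Write $\equiv$ for equality up to a term whose $L_2(d\tau)$ norm is $\lesssim|g|$. By
\eqref{e:Phi}, the family $g\mapsto|s|^{-l/2}\tilde\alpha$ is negligible with values in
$H^l(\Gamma)$, for $l=2,3$. By \eqref{e:square}, any term bounded by
\[
\varepsilon(s)=|s|^{-1}|\tilde\alpha|_2+|s|^{-3/2}|\tilde\alpha|_3
\]
is therefore $\equiv0$. By \eqref{e:Phi} and \eqref{e:k-bounds}, the family
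$g\mapsto\tilde\alpha-\tilde k(s)(\zeta g)$ is negligible as well.

Choose $c\theta<\rho_1<\rho_2<\min_{{\rm supp}\,\zeta}\ell$. Let $\chi(\rho)$ be a cutoff
equal to $1$ for $\rho\le\rho_1$ and to $0$ for $\rho\ge\rho_2$. Put
\[
q=j^{-1/2}\,\tilde\alpha(s,x')\times\nu,\qquad
z^a=-\frac cs\curl\big(\chi e^{-s\rho/c}q\big),\qquad w^a=\frac{z^a}s .
\]
Expanding the curl gives
\begin{equation}\label{e:za}
z^a=\chi e^{-s\rho/c}j^{-1/2}\tilde\alpha-\frac cs\,e^{-s\rho/c}\curl(\chi q).
\end{equation}
Since $\dive w^a=0$, we have $\dive\sigma(w^a)=\mu\Delta w^a$. The amplitude satisfies the
transport equation $2\partial_\rho q+(\Delta\rho)q=0$, so
\[
(s^2-\mu\Delta)(e^{-s\rho/c}q)=-\mu e^{-s\rho/c}\Delta q .
\]
It follows that
\[
sz^a-\dive\sigma(w^a)=f_1+f_2,\qquad
f_1=c^3s^{-2}\curl\big(\chi e^{-s\rho/c}\Delta q\big),
\]
where $f_2$ comes from the commutator of $\Delta$ and $\chi$. Here
$\|f_1\|\lesssim\varepsilon(s)$. The term $f_2$ is supported in $\rho\ge\rho_1$. It is
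holomorphic and $O(|s|^me^{-\rho_1\re s/c})$ in $\re s\ge\omega$ for some $m$, so it has no
effect before time $\rho_1/c>\theta$.

By \eqref{e:za}, $|z^a|_\Gamma-\tilde\alpha|\lesssim\varepsilon(s)$, and hence
$z^a|_\Gamma\equiv\tilde k(s)(\zeta g)$. Using \eqref{e:tail}, and then
Lemma~\ref{l:elastic}$(i)$ with \eqref{e:hidden-res}, we find in $E$
\begin{align*}
(s-A_0)^{-1}M^*(\zeta g)&\equiv(s-A_0)^{-1}\sC^*\tilde k(s)(\zeta g)\\
&\equiv\Pi(w^a,z^a)-(s-A_0)^{-1}(0,f_2).
\end{align*}
Again by \eqref{e:za}, the trace of $w^a$ has $H^{1/2}$ norm $\lesssim\varepsilon(s)$, and
\[
\big\|(\nabla w^a,z^a)-\chi e^{-s\rho/c}j^{-1/2}\sh(\tilde\alpha)\big\|
\lesssim\varepsilon(s).
\]
Thus $\sG\,\Pi(w^a,z^a)\equiv\chi e^{-s\rho/c}j^{-1/2}\sh(\tilde\alpha)$. The part of the
last expression with $\rho\ge c\theta$ is the transform of a distribution supported in
$t\ge\theta$. Inverting the transform and restricting to $(0,\theta)$ completes the proof.
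\end{proof}

Let $\eta\in C_c^\infty(-1,1)$ be even and nonnegative, with integral $1$. For real
$n\ge2$ put $\eta_n(t)=n\eta(nt)$ and $S_n=\int\eta_n(r)S(r)\,dr$. The spectral multiplier
of $S_n-\Pi_n$ is $O(\min(|\tau|/n,\,n/|\tau|))$. The dyadic bound in
Lemma~\ref{l:elastic}$(iii)$ therefore gives
\begin{equation}\label{e:cutoffs}
\|(S_n-\Pi_n)M^*g\|_E\lesssim|g| .
\end{equation}

\begin{lemma}\label{l:log}
Let $\zeta$ and $\theta$ be as above, let $0<t_1<t_2<\theta$, and let $\beta$ be a bounded
measurable matrix function. For $g\in U$ and $\xi_n=S_nM^*(\zeta g)$,
\begin{multline}\label{e:log}
\lim_{n\to\infty}\frac1{\log n}\int_{t_1}^{t_2}\|\beta\,\sG S(t)\xi_n\|^2dt\\
=\frac2\pi\int_{ct_1}^{ct_2}\!\!\int_{{\rm supp}\,\zeta}
\big|\beta(X(x',\rho))\sh(\zeta g_\tg(x'))\big|^2dx'd\rho .
\end{multline}
In particular, for every $g\in U$,
\begin{equation}\label{e:log-energy}
\lim_{N\to\infty}\frac{\|\Pi_NM^*g\|_E^2}{\log N}=\frac{4\sqrt\mu}\pi\,|g_\tg|^2 .
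\end{equation}
\end{lemma}

\begin{proof}
For large $n$ we have $\sG S(t)\xi_n=\eta_n*W_g+\eta_n*e_g$ on $(t_1,t_2)$. The second term
is bounded in $L_2$. Write
\[
\alpha=\sqrt{2/\pi}\;t_+^{-1/2}\,\zeta g_\tg+\alpha_1 .
\]
Since $\Phi_s\to I$ strongly, $|\tilde\alpha_1(s)|=o(|s|^{-1/2})$. The transform of
$\eta_n$ is $O((1+|s|/n)^{-1})$. By Plancherel's theorem,
$\|\eta_n*\alpha_1\|^2_{L_2(-\theta,\theta;U)}=o(\log n)$, so $\alpha_1$ does not affect
the limit.

Since $dx=j\,dx'd\rho$, the remaining part of the integral equals
\[
\frac2\pi\int_0^{c\theta}
\Big(\int_{t_1-\rho/c}^{t_2-\rho/c}(\eta_n*t_+^{-1/2})^2dt\Big)
\int_{{\rm supp}\,\zeta}\big|\beta\sh(\zeta g_\tg)\big|^2dx'\,d\rho .
\]
The expression in parentheses is at most $\log n+C$. It is $\log n+O(1)$ when
$ct_1<\rho<ct_2$, and $O(1)$ when $\rho\notin[ct_1,ct_2]$. Dominated convergence gives
\eqref{e:log}.

For \eqref{e:log-energy}, take $\zeta=1$, $c\theta<\ell_0$, and a constant $\beta$ with
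$|\beta(N,z)|^2=\lambda|{\rm tr}\,N|^2+2\mu|{\rm sym}\,N|^2+|z|^2$. Then
$\|\beta\,\sG S(t)\xi_n\|=\|\xi_n\|_E$ and $|\beta\sh(e)|^2=2|e|^2$. So \eqref{e:log} gives
$\|\xi_n\|_E^2/\log n\to(4c/\pi)|g_\tg|^2$, and \eqref{e:cutoffs} concludes the proof.
\end{proof}

Since $k(t)g$ depends only on $g_\tg$, we obtain from \eqref{e:log-energy} that
\begin{equation}\label{e:dichotomy}
M^*g\in E\iff g_\tg=0\iff M^*g=0 .
\end{equation}

\subsection{Proof of Theorem~\ref{t:main}}
1. {\em The singular estimate.} If (a) holds, then $M^*$ vanishes on $U_0$, and (b) is
Proposition~\ref{p:dynamics}$(iii)$. Clearly (b) implies (c). Suppose that
$e^{\sA t_0}\sB g\in Y$ for some $t_0>0$. Then $e^{\sA t}\sB g$ is continuous in $Y$ for
$t\ge t_0$. Applying $\Pi$ to Proposition~\ref{p:dynamics}$(iii)$ shows that
$S(t)M^*g\in E$ for $t>t_0$. As $S$ is a group, $M^*g\in E$, and $g_\tg=0$ by
\eqref{e:dichotomy}. Thus (c) implies (a).

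\smallskip\noindent
2. {\em The energy functional.} For its first form, $R_0=I$ and $Q(\theta)=\theta I$. For
$\sR=I$, the form of $R_0-I$ is the $L_2$ product of the displacements. This form is
bounded on $E_{-1}\times E_{-1}$, so $Q(\theta)-\theta I$ maps $E$ boundedly into $E_1$. In
both cases
\begin{equation}\label{e:Q-energy}
\|M(Q(\theta)-\theta I)\|_{E\to U}\lesssim1,\qquad0<\theta\le T .
\end{equation}
By Theorem~\ref{t:structure}, $K(t)-(T-t)\pi_0M\Pi$ is bounded. For $g\in U_0$, the
supremum in \eqref{e:rate} therefore equals $(T-t)\|\Pi_NM^*g\|_E+O(1)$. Now \eqref{e:rate}
follows from \eqref{e:log-energy}.

\smallskip\noindent
3. {\em The gain.} If (a) holds, then $\pi_0M=0$, and \eqref{e:structure} gives (d).
Clearly (d) implies (e). By step~2 and \eqref{e:dichotomy}, the domain of $K(t)^*$ for the
energy functional is the closed subspace $\{g\in U_0:\ g_\tg=0\}$. If $K(t)$ is closable,
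this subspace is dense in $U_0$, and (a) follows.
\qed

\subsection{Proof of Theorem~\ref{t:threshold}}
Let $\theta=T-t$ and $Q=Q(\theta)$, so that
$(Q\xi,\xi)_E=\int_0^\theta\|\beta\,\sG S(r)\xi\|^2dr$. By Theorem~\ref{t:structure},
$K(t)$ is bounded if and only if $MQ$ is bounded for the norm of $E$.

\smallskip\noindent
1. {\em A commutator estimate.} Shifting the interval of integration in \eqref{e:Q} gives
\[
\|[S(r),Q]\|\le2\|R_0\|\,|r| .
\]
Hence $Q$ preserves $E_1$, it extends to $E_{-1}$, and $[A_0,Q]$ is bounded on $E$. Since
$S_nA_0=-\int\eta_n'(r)S(r)\,dr$, the commutators $[S_nA_0,Q]$ are bounded on $E$ uniformly
in $n$. So are $[S_n,Q]$ and
\[
[S_n,Q]A_0=[S_nA_0,Q]-S_n[A_0,Q].
\]
Thus $[S_n,Q]$ is uniformly bounded from $E_{-1}$ to $E$.

Suppose that $K(t)$ is bounded. Then $QM^*g\in E$ for all $g\in U$. With $\xi_n=S_nM^*g$,
the vectors
\[
Q\xi_n=S_nQM^*g-[S_n,Q]M^*g
\]
are bounded in $E$. By \eqref{e:cutoffs} and Lemma~\ref{l:elastic}$(iii)$,
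\begin{equation}\label{e:necessary}
(Q\xi_n,\xi_n)_E=O(\sqrt{\log n})\qquad\text{for every }g\in U .
\end{equation}

\smallskip\noindent
2. {\em Unboundedness.} Let $c\theta>d_\beta$. The set $O_\beta\cap\{\rho<c\theta\}$ has
positive measure, so it has a density point $X(x'_*,\rho_*)$ with
$0<\rho_*<\min(c\theta,\ell(x'_*))$. Choose $t_1,t_2,\theta'$ such that
\[
0<ct_1<\rho_*<ct_2<c\theta'<\min(c\theta,\ell(x'_*)).
\]
Choose $\zeta$ equal to $1$ near $x'_*$, with $\ell>c\theta'$ on its support. The
tangential parts of the three constant coordinate fields span every tangent plane. For one
of these fields $g$, the right side of \eqref{e:log} is therefore positive. Apply
Lemma~\ref{l:log} with $\theta'$ in place of $\theta$. For $\xi_n=S_nM^*(\zeta g)$ and
large $n$, it gives
\[
(Q\xi_n,\xi_n)_E\ge\int_{t_1}^{t_2}\|\beta\,\sG S(r)\xi_n\|^2dr\gtrsim\log n .
\]
This is incompatible with \eqref{e:necessary} for the force $\zeta g$, so $K(t)$ is
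unbounded. By positivity, no information on the front after time $t_2$ was needed.

\smallskip\noindent
3. {\em Boundedness.} Apply Proposition~\ref{p:front} with $\zeta=1$ on $(0,\theta_0)$.
The front is supported in $\{\rho<c\theta_0\}$, which meets $O_\beta$ in a null set, and
$\alpha$ is tangential. Hence $\beta W_g=0$. Let $\theta\le\theta_0$, $\xi\in\Pi_NE$ and
$\varphi\in C_c^\infty(0,\theta)$. Then
\[
\Big\langle M\int\varphi(r)S(-r)R_0S(r)\xi\,dr,\,g\Big\rangle
=\int\varphi(r)\big(\beta\,\sG S(r)\xi,\ \beta e_g(r)\big)\,dr .
\]
Let $\varphi\to1$ in $H^{1/8}(0,\theta)$ and use \eqref{e:average}. We obtain
$|\langle MQ\xi,g\rangle|\lesssim\|\xi\|_E\,|g|$, uniformly in $N$ and in
$\theta\le\theta_0$. Such vectors $\xi$ are dense in each $E_\delta$, so $MQ$ is uniformly
bounded.
\qed

\section{Application to the optimal controls}
\label{s:application}
The unboundedness of the gain is visible in the optimal controls themselves, so it does
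not depend on how $\sB^*P(t)$ is defined. We take the initial time to be $0$. For the
energy functional and $U_0=U$, it is shown in \cite{bl1,bl2} that $\hat g\in L_p(0,T;U)$
for all finite $p$. The next result shows that $p=\infty$ fails generically, on every time
interval.

\begin{corollary}\label{c:generic}
Let $\sR$ be bounded, and suppose that $K(t)$ is unbounded for every $t$ in an open
interval $I\subset(0,T)$. Then, for all $y_0$ in a dense $G_\delta$ subset of $Y$, the
optimal control is essentially unbounded on every open subinterval of $I$. This applies
with $I=(0,T)$ to the energy functional, as soon as $U_0$ contains a force which is not
normal. It applies with $I=(0,T-d_\beta/c)$ in the setting of Theorem~\ref{t:threshold},
when $cT>d_\beta$.
\end{corollary}

\begin{proof}
For an open interval $I'\subset I$ with rational endpoints and an integer $m$, consider the
set of $y_0$ with $\|\hat g\|_{L_\infty(I';U)}\le m$. It is closed, because the linear map
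$y_0\mapsto\hat g$ is continuous into $L_2(0,T;U)$. If it had an interior point, then
$\|\hat g\|_{L_\infty(I';U)}\lesssim\|y_0\|_Y$ for all $y_0$.

Fix $t\in I'$. For $y_0\in E_\delta$ the control is continuous, so \eqref{e:control} would
show that $\pi_0MQ(T-t)S(t)$ is bounded for the norm of $E$. Since $S(t)$ is unitary and
maps $E_\delta$ onto itself, $K(t)$ would be bounded by \eqref{e:structure}, contrary to
the assumption. These countably many closed sets are thus nowhere dense, and Baire's
theorem applies.
\end{proof}

Optimal states are continuous in $Y$. In the situation of Corollary~\ref{c:generic}, no
uniformly bounded family of feedback operators can therefore reproduce all optimal
controls, even on a short subinterval of $I$. Our last result measures what is lost when
the force is required to be bounded. Put
\[
\Delta(m)=\sup_{\|y_0\|_Y\le1}
\Big(\min_{\|g\|_{L_\infty(0,T;U_0)}\le m}J(g)-J(\hat g)\Big).
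\]

\begin{corollary}\label{c:saturation}
Consider the energy functional. If all forces in $U_0$ are normal, then $\Delta(m)=0$ for
large $m$. Otherwise there is $C>0$ such that, for all large $m$,
\[
e^{-Cm^2}\le\Delta(m)\le e^{-m^2/C}.
\]
\end{corollary}

\begin{proof}
In the first case $\pi_0M=0$. Then \eqref{e:control} and the density of $Y_+$ give
$\|\hat g\|_{L_\infty}\lesssim\|y_0\|_Y$ for all $y_0\in Y$.

In the second case we use that $J$ is quadratic, so that
\[
\|g-\hat g\|_{L_2}^2\le J(g)-J(\hat g)\lesssim\|g-\hat g\|_{L_2}^2 .
\]
Let $\|y_0\|_Y\le1$. By the optimality condition and the smoothing property of $\sT$, the
control $\hat g$ has an extension which is $O(1)$ in $H^{1/2}(\mathbb R;U_0)$. Truncating
its Fourier transform to $[-N,N]$ gives a control $g$ with
$\|g\|_{L_\infty}\lesssim\sqrt{\log N}$ and $\|g-\hat g\|^2_{L_2}\lesssim1/N$. Taking
$\log N$ to be a small multiple of $m^2$ proves the upper bound.

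By \eqref{e:log-energy}, $m_N:=\|\pi_0M\Pi_N\|\gtrsim\sqrt{\log N}$ for large $N$. Choose a
unit vector $\xi\in\Pi_NE$ with $|\pi_0M\xi|=m_N$. For $0\le t\le1/(2N)$ we have
$\|S(t)\xi-\xi\|_E\le1/2$, and hence $|\pi_0MS(t)\xi|\ge m_N/2$. Take
$y_0=\xi/\|\xi\|_Y$. By \eqref{e:control} and \eqref{e:Q-energy},
$|\hat g(t)|\gtrsim\sqrt{\log N}$ on $[0,1/(2N)]$ for large $N$. If $\log N$ is a large
enough multiple of $m^2$, then $|\hat g(t)|\ge m+1$ on this interval. Therefore
$\Delta(m)\ge1/(2N)$, which is the lower bound.
\end{proof}

\end{document}
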